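# When Does a Multivariate Kernel Distribution Estimator Need Boundary Correction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth density on an interval, the kernel estimator of the distribution function keeps its $O(h^2)$ bias exactly when the density vanishes at the endpoints. We find what replaces this rule in $d$ dimensions. The kernel is non-negative, symmetric and compactly supported, and the density is continuously differentiable up to the boundary of a bounded Lipschitz domain. Weight the surface measure of the boundary by the density. We show that the one-dimensional marginals of this measure determine the exact order of the bias in every $L^p$ norm over a box surrounding the support. With the best common bandwidth, the estimator improves on the integrated mean squared error of the empirical distribution function by the usual order $n^{-4/3}$ if and only if these marginals have square integrable densities.

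For densities that are positive on the boundary, the condition fails on every planar domain with $C^2$ boundary. For such densities on three-dimensional domains with analytic boundary, it holds exactly when every tangency with a plane perpendicular to an axis is a simple (ADE) singularity. For $d\ge3$ it holds after almost every rotation of the data. We also construct a boundary-corrected estimator for any known Lipschitz support, and show that using it where it is not needed can reduce the improvement by an arbitrarily large factor.

*Keywords:* boundary distribution kernel, boundary measure, integrated mean squared error, multivariate distribution function, simple singularity.

## 1. Introduction

An insurer that covers $d$ related risks needs the probability that no payout exceeds the reserve set aside for it. This is the cumulative distribution function (CDF) $F(x)=P(X\le x)$ of the payout vector $X$, with inequalities read coordinatewise. Policy limits and constraints among the payouts confine $X$ to a bounded region, which need not be a rectangle.

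Let $X_1,\dots,X_n$ be independent copies of $X$, with density $f$. Let $k$ be a symmetric probability density that vanishes outside $[-1,1]$, and let $K$ be its CDF. The kernel distribution estimator is

$$\hat F_n(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dK\Big(\frac{x_j-X_{ij}}h\Big).\tag{1}$$

We write $B_h=E\hat F_n-F$ for its bias. The integrated mean squared error (IMSE) is taken with respect to Lebesgue measure on a fixed box $Q=\prod_j[a_j,b_j]$ whose interior contains the support. The symbol $\|\cdot\|_p$ denotes the $L^p(Q)$ norm for functions of $x$, and the $L^p(\mathbb R)$ norm for functions of one real variable.

Put

$$\mu_2=\int y^2k(y)\,dy,\qquad \psi=\int K(y)\{1-K(y)\}\,dy,\qquad \Psi=\psi\sum_{j=1}^d\int\prod_{i\ne j}(b_i-t_i)f(t)\,dt .$$

When $F$ is smooth on all of $\mathbb R^d$, the standard expansions (Azzalini 1981; Jin and Shao 1999; Liu and Yang 2008) give

$$IMSE(\hat F_n)\cong\frac1n\int_QF(1-F)\,dx-\frac{\Psi h}n+\frac14\mu_2^2h^4\|\Delta F\|_2^2,\tag{2}$$

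where $\Delta$ is the Laplacian. The first term is the IMSE of the empirical CDF. We therefore define the *gain* of an estimator $\hat F$ by

$$\Gamma(\hat F)=\frac1n\int_QF(1-F)\,dx-IMSE(\hat F).\tag{3}$$

The best bandwidth in (2) has order $n^{-1/3}$ and gives the gain

$$\frac34\left\{\frac{\Psi^4}{\mu_2^2\|\Delta F\|_2^2}\right\}^{1/3}n^{-4/3}.\tag{4}$$

For $d=1$, Zhang, Li, and Zhang (2020) showed that (1) needs no boundary correction if the density is zero at both endpoints, and that otherwise its bias near the boundary has order $h$. We ask when (1) needs boundary correction for $d\ge2$. A jump of the density at the boundary turns out to be harmless in many cases, and we determine exactly which ones.

## 2. The boundary problem of the multivariate kernel distribution estimator

The following assumption is in force throughout.

**Assumption.** The density is $f=g1_D$, where $g\in C^1(\mathbb R^d)$ and $D$ is a bounded Lipschitz domain. That is, near each boundary point and after a rotation, $D$ is the region under the graph of a Lipschitz function. For $d=1$, $D$ is an interval.

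All bounded convex domains and all bounded domains with $C^1$ boundary are included. Let $dS$ be surface measure on $\partial D$ and $\nu$ the outward unit normal. Define the *boundary measure*

$$\sigma(dt)=g(t)\,dS(t).\tag{5}$$

Let $\sigma_j$ be its $j$th marginal, $\sigma_j(E)=\sigma\{t:t_j\in E\}$, and let

$$s_{j,h}(u)=\frac{\sigma_j([u-h,u+h])}{2h}.$$

We also use

$$G(u)=\int(y-|u|)_+k(y)\,dy,\qquad H_h(u)=\frac1h(G*G)\Big(\frac uh\Big),\qquad \ell_j(s,t)=\prod_{i\ne j}\{b_i-\max(s_i,t_i)\}.$$

We say that $\hat F_n$ is *free of boundary problem in $L^p$* if $\|B_h\|_p=O(h^2)$. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

**Theorem 1.** *There is $h_0>0$, depending only on $D$ and $Q$, for which the following hold.*

*i). Uniformly in $0<h\le h_0$ and $1\le p\le\infty$,*

$$\|B_h\|_p\asymp h^2\Big(1+\sum_{j=1}^d\|s_{j,h}\|_p\Big).\tag{6}$$

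*ii). For $1<p\le\infty$, $\hat F_n$ is free of boundary problem in $L^p$ if and only if each of $\sigma_1,\dots,\sigma_d$ has a density in $L^p(\mathbb R)$. Otherwise $h^{-2}\|B_h\|_p\to\infty$ as $h\to0$.*

*iii). The integrated squared bias is*

$$\|B_h\|_2^2=h^4\sum_{j=1}^d\iint\ell_j(s,t)\nu_j(s)\nu_j(t)H_h(s_j-t_j)\,\sigma(ds)\sigma(dt)+O(h^4).\tag{7}$$

All theorems are proved in the Appendix. For $D=(a,b)$ the boundary measure is $f(a+)\delta_a+f(b-)\delta_b$. It has a density only if it is zero, which is the rule of Zhang *et al.* (2020). For $d\ge2$, a non-zero boundary measure can have bounded marginal densities.

The proof also gives $|B_h(x)|\le Ch^2\{1+\sum_js_{j,h}(x_j)\}$. Excess bias can therefore occur only near those hyperplanes $x_j=\text{constant}$ around which the boundary measure concentrates.

The main content of (6) is the lower bound. The boundary contributes terms of both signs to the bias, and a Lipschitz boundary may cross a hyperplane infinitely often. The theorem says that cancellation never changes the order.

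Earlier work on this problem has concerned special supports. Univariate corrections were proposed by Tenreiro (2013) and Zhang *et al.* (2020). Multivariate estimators adapted to the support have been studied on the cube (Babu and Chaubey 2006), the simplex (Ouimet 2020) and the orthant (Lyu, Ouimet, and Feng 2026). Each of these sets has faces perpendicular to the axes. Curved supports have been treated in density estimation (Berry and Sauer 2017), where any jump at the boundary calls for correction. We know of no earlier criterion for the distribution estimator on a general domain.

### 2.1. The effect on the integrated mean squared error

Let $\Gamma_n=\sup_{0<h\le h_0}\Gamma(\hat F_n)$ be the best gain available from (1).

One might hope to avoid the boundary problem by using a different kernel or a bandwidth matrix. To cover these possibilities, let $Y$ be any random vector with mean zero and values in $[-h_0,h_0]^d$, let $K_Y$ be its CDF, and put

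$$\hat F_Y(x)=\frac1n\sum_{i=1}^nK_Y(x-X_i),\qquad \Gamma_n^*=\sup_Y\Gamma(\hat F_Y).\tag{8}$$

In this supremum the law of $Y$ may depend on $n$ and on $f$.

**Theorem 2.**

*i). $\Gamma(\hat F_n)=\Psi h/n-\|B_h\|_2^2+O(h^2/n)$.*

*ii). If every $\sigma_j$ has a square integrable density, then $0<\|\Delta F\|_2<\infty$, with derivatives in the weak sense, and $\Gamma_n$ is asymptotically equivalent to (4). Otherwise $\Gamma_n=o(n^{-4/3})$.*

*iii). The equation $h^3(1+\|s_{j,h}\|_2^2)=1/n$ has a unique positive solution $h_{n,j}$. As $n\to\infty$,*

$$\Gamma_n\asymp\frac1n\min_jh_{n,j},\qquad \Gamma_n^*\asymp\frac1n\max_jh_{n,j}.\tag{9}$$

*In particular, $\Gamma_n^*=o(n^{-4/3})$ if no $\sigma_j$ has a square integrable density.*

If only some marginals fail the condition, the order $n^{-4/3}$ can be recovered by leaving those coordinates unsmoothed. If all of them fail, no estimator of the form (8) recovers it. An atom in $\sigma_j$ gives $\Gamma_n\asymp n^{-3/2}$, the order known for univariate densities with jumps (Swanepoel 1988; Tenreiro 2013).

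### 2.2. A boundary distribution kernel estimator for a general support

The condition that Zhang *et al.* (2020) impose on their boundary kernels amounts to unbiasedness at the uniform distribution. When $D$ is known, we can obtain this property in any dimension from a symmetric kernel.

Write $k_h(y)=\prod_jh^{-1}k(y_j/h)$. The mass that an observation at $t\in D$ sends outside the support is

$$r(t)=\int_{D^c}k_h(y-t)\,dy .$$

Partition $\mathbb R^d$ into a grid of half-open cubes $U$ of side $h$, and put $m(U)=\int_{U\cap D}r(t)\,dt$. For $t,y\in D$ define

$$p_h(t,y)=k_h(y-t)+\sum_{U:\,m(U)>0}\frac{r(t)r(y)}{m(U)}1_U(t)1_U(y).\tag{10}$$

The corrected estimator is

$$\hat F_B(x)=\frac1n\sum_{i=1}^n\int_{\{y\in D:\,y\le x\}}p_h(X_i,y)\,dy.\tag{11}$$

Preserving the uniform law through symmetry is familiar from the Metropolis algorithm and from diffusion density estimators (Botev, Grotowski, and Kroese 2010). The second term of (10) is a local form of a rank-one device used to repair the marginals of a coupling (see Altschuler, Weed, and Rigollet 2017).

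With $t_{-j}$ denoting all coordinates of $t$ except the $j$th, let

$$\beta(x)=\sum_{j=1}^d\int_{\{t\in D:\ t_j=x_j,\ t_{-j}\le x_{-j}\}}\partial_jg(t)\,dt_{-j}.$$

For $d=1$ this means $\beta=g'1_D$.

**Theorem 3.**

*i). $\hat F_B$ is the CDF of an absolutely continuous probability distribution on $D$. It is unbiased if $f$ is uniform on $D$.*

*ii). Its bias is $O(h^2)$ uniformly in $x$, and equals $\frac12\mu_2h^2\beta(x)+o(h^2)$ for almost every $x$.*

*iii). $\Gamma(\hat F_B)=\Psi h/n-\frac14\mu_2^2h^4\|\beta\|_2^2+o(h^4)+O(h^2/n)$.*

So $\hat F_B$ can always achieve a gain of order $n^{-4/3}$. If $\|\beta\|_2>0$, the best bandwidth of order $n^{-1/3}$ gives (4) with $\beta$ in place of $\Delta F$.

For $d=1$ an unnecessary correction costs nothing at this order, since $\beta=F''$ when the density vanishes at the endpoints. For $d\ge2$ it can reduce the gain by an arbitrarily large factor.

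**Proposition.** *Let $d\ge2$ and $D=\{t:\sum_j|t_j|<1\}$. For every density on $D$ satisfying the Assumption, $\hat F_n$ is free of boundary problem in $L^\infty$. The ratio $\|\beta\|_2/\|\Delta F\|_2$ is zero for the uniform density, and is unbounded over these densities.*

*Proof.* No facet of $D$ is perpendicular to an axis, so each $\sigma_j$ has a bounded density. For the uniform density, $\beta=0$.

Take a smooth $\chi\ge0$ that is positive at $(1/d,\dots,1/d)$ and has compact support in the open positive orthant. Let $f=\chi\varphi_\lambda$, where

$$\varphi_\lambda(t)=e^{\lambda(t_1+\dots+t_d-1)}1\{t_1+\dots+t_d<1\}.$$

We omit the normalizing constant, which does not affect the ratio. For $i\ne j$ we have $(\partial_j-\partial_i)f=\varphi_\lambda(\partial_j-\partial_i)\chi$ in the weak sense. This function and $f$ both have $L^2$ norm $O(\lambda^{-1/2})$. The two terms on the right of

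$$\partial_j^2F=\partial_i\partial_jF+\partial_j(\partial_j-\partial_i)F$$

are obtained by integrating $f$ and $(\partial_j-\partial_i)f$ in $d-2$ and $d-1$ variables, respectively. Hence $\|\Delta F\|_2=O(\lambda^{-1/2})$.

On the other hand, if $x_2,\dots,x_d>1$, then

$$\beta(x)=\int\{(\lambda\chi+\partial_1\chi)\varphi_\lambda\}(x_1,t_{-1})\,dt_{-1}.$$

As $\lambda\to\infty$, this has a positive limit for $x_1$ near $1/d$. Fatou's lemma gives $\liminf\|\beta\|_2>0$. $\square$

## 3. Results for particular supports

### 3.1. The role of the dimension

If $\partial D$ is $C^1$, call $z\in\partial D$ a *contact point* when $\nu(z)$ is parallel to a coordinate vector $e_j$. Near such a point the boundary is a graph

$$t_j=z_j+\phi(t_{-j}-z_{-j}),\qquad \phi(0)=0,\quad\nabla\phi(0)=0.$$

For $d=3$, the contact is *simple* if a smooth local change of variables turns $\phi$ into one of the normal forms of Arnold (1972):

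$$\pm y_1^2\pm y_2^{m+1}\ (m\ge1),\quad y_1^2y_2\pm y_2^{m-1}\ (m\ge4),\quad y_1^3\pm y_2^4,\quad y_1^3+y_1y_2^3,\quad y_1^3+y_2^5.\tag{12}$$

These are the types $\mathsf A_m,\mathsf D_m,\mathsf E_6,\mathsf E_7,\mathsf E_8$.

**Theorem 4.** *In i)–iii), assume that $g>0$ on $\partial D$.*

*i). Let $d=2$ and let $\partial D$ be $C^2$. Then $\|B_h\|_2^2\ge ch^4\log(1/h)$ for some $c>0$ and all small $h$, and $\Gamma_n^*=O(n^{-4/3}(\log n)^{-1/3})$. If in addition $D$ is convex with positive curvature $\kappa$, then*

$$\|B_h\|_2^2\sim\frac12\mu_2^2Lh^4\log\frac1h,\qquad \Gamma_n\sim\frac34\left\{\frac{3\Psi^4}{2\mu_2^2L\log n}\right\}^{1/3}n^{-4/3}.\tag{13}$$

*Here $L=\sum_zg(z)^2\ell(z)/\kappa(z)$, the sum is over the four contact points, and $\ell(z)=b_i-z_i$ when the tangent at $z$ is parallel to $e_i$.*

*ii). Let $d=3$ and let $\partial D$ be real analytic. Then $\hat F_n$ is free of boundary problem in $L^2$ if and only if every contact is simple. Otherwise $\|B_h\|_2^2\ge ch^4\log(1/h)$ for some $c>0$ and all small $h$.*

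*iii). Let $d=3$ and let $\partial D$ be $C^2$. Then $\hat F_n$ is free of boundary problem in $L^\infty$ if and only if the Gaussian curvature is positive at every contact point.*

*iv). Suppose that (1) is applied to the rotated data $RX_i$ to estimate the CDF of $RX$. For Haar-almost every rotation $R$, it is free of boundary problem in $L^2$ if $d\ge3$, and in $L^\infty$ if $d\ge4$.*

Theorem 1 reduces these statements to questions about projections of measures, for which the tools are known. Part iv) uses the projection argument of Kaufman (1968); see Mattila (2015). The exponent $1/2$ is known to separate simple from non-simple singularities in the theory of oscillatory integrals (Duistermaat 1974). Glazer, Hendel, and Sodin (2022) determine the critical integrability exponent for the image of a smooth measure under an analytic function. The Appendix gives direct proofs of the facts we need.

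### 3.2. Examples

*Convex polytopes.* A facet perpendicular to $e_j$ contributes an atom to $\sigma_j$, unless $g$ vanishes on it. Every other facet contributes a bounded density. For any $p>1$, there is therefore no boundary problem in $L^p$ exactly when $g$ vanishes on all facets perpendicular to an axis.

*A solid torus of revolution, with $g>0$ on its boundary.* The curvature vanishes only on the two circles where the normal is parallel to the axis of revolution. There is thus a boundary problem in $L^2$ exactly when that axis is a coordinate direction. In every position some contact point has non-positive curvature, so there is always a boundary problem in $L^\infty$. Together with the disc, this shows that neither dimension in Theorem 4 iv) can be lowered.

*The balls $\sum_j|t_j|^q<1$, with $q>1$, $d\ge2$ and $g>0$ on the boundary.* Put $\alpha=(d-1)/q$. The cap $t_j\ge1-u$ projects along $e_j$ onto a set of volume proportional to $\{1-(1-u)^q\}^\alpha$. The density of $\sigma_j$ therefore has order $u^{\alpha-1}$ at distance $u$ from $\pm1$, and is bounded elsewhere.

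Table 1 follows from (6) and (9).

**Table 1:** Exact orders when the density is positive on the boundary

| Support | $\lVert B_h\rVert_\infty$ | $\lVert B_h\rVert_2^2$ | $\Gamma_n$ |
|---|---|---|---|
| Unit cube, standard simplex | $h$ | $h^3$ | $n^{-3/2}$ |
| Convex polytope, no facet perpendicular to an axis | $h^2$ | $h^4$ | $n^{-4/3}$ |
| Ball, $\alpha<1/2$ | $h^{1+\alpha}$ | $h^{3+2\alpha}$ | $n^{-1-1/(2+2\alpha)}$ |
| Ball, $\alpha=1/2$ (e.g., the disc) | $h^{3/2}$ | $h^4\log(1/h)$ | $n^{-4/3}(\log n)^{-1/3}$ |
| Ball, $1/2<\alpha<1$ | $h^{1+\alpha}$ | $h^4$ | $n^{-4/3}$ |
| Ball, $\alpha\ge1$ (e.g., Euclidean, $d\ge3$) | $h^2$ | $h^4$ | $n^{-4/3}$ |

## 4. Conclusion and discussion

For a density that is $C^1$ up to a Lipschitz boundary, the boundary problem of the kernel distribution estimator is governed by the $d$ marginals of the boundary measure. The endpoint rule is the one-dimensional case. In higher dimensions the shape and position of the support matter. The uniform law on a square needs correction when the sides are parallel to the axes and in no other position. The uniform law on a disc needs it, while that on a three-dimensional ball does not.

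Our results concern non-negative kernels and errors integrated over a box. They do not cover signed kernels or errors integrated against $dF$. The corrected estimator requires a known support, and we have not studied data-driven bandwidths or finite-sample performance.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

For $Y$ as in (8), the bias of $\hat F_Y$ is $B_Y(x)=EF(x-Y)-F(x)$. Put

$$\tau=E|Y|^2,\qquad G_j(u)=E(u-Y_j)_+-u_+ .$$

Since $EY_j=0$, the function $G_j$ is non-negative and vanishes outside $[-h_0,h_0]$. It is 1-Lipschitz, and

$$G_j'(u)=P(Y_j\le u)-1\{u\ge0\}\ \text{ a.e.},\qquad G_j(0)=\tfrac12E|Y_j|,\qquad \int G_j=\tfrac12EY_j^2.\tag{A1}$$

**Lemma.** *For a sufficiently small $h_0$ depending only on $D$ and $Q$, the following hold uniformly in $Y$, $x$ and $1\le p\le\infty$:*

$$B_Y(x)=-\sum_jJ_j(x)+O(\tau),\qquad J_j(x)=\int G_j(x_j-t_j)1\{t_{-j}\le x_{-j}\}\nu_j(t)\,\sigma(dt),\tag{A2}$$

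$$\|B_Y\|_p\asymp\tau+\sum_j\|G_j*\sigma_j\|_p.\tag{A3}$$

*Proof. Step 1: the expansion and the upper bound.* Write $1\{t_j\le x_j-y_j\}=1\{t_j\le x_j\}+\eta_j$ and expand the product over $j$. The density is bounded and has bounded support, so $\int|\eta_i\eta_j|f\,dt\le C|y_iy_j|$ for $i\ne j$. Hence

$$F(x-y)-F(x)=\sum_j\{F(x-y_je_j)-F(x)\}+O(|y|^2).$$

Put $y=Y$ and take expectations. By (A1) and the divergence theorem, the $j$th term becomes

$$\int_Dg(t)G_j'(x_j-t_j)1\{t_{-j}\le x_{-j}\}\,dt=\int_D\partial_jg(t)G_j(x_j-t_j)1\{t_{-j}\le x_{-j}\}\,dt-J_j(x).$$

The divergence theorem applies to Lipschitz vector fields on $\bar D$. The indicator is allowed because it is a bounded pointwise limit of smooth functions of $t_{-j}$.

The integral on the right is $O(\int G_j)=O(\tau)$, which proves (A2). The upper bound in (A3) follows from

$$|J_j(x)|\le(G_j*\sigma_j)(x_j).\tag{A4}$$

*Step 2: a lower bound by $\tau$.* Take $h_0$ less than half the distance from $D$ to $\partial Q$. Let $X^{(j)}$ be the $j$th coordinate of $X$, taken independent of $Y$. If $x_i\in[b_i-h_0,b_i]$ for all $i\ne j$, then

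$$B_Y(x)=P(X^{(j)}+Y_j\le x_j)-P(X^{(j)}\le x_j),$$

and so

$$\int_{a_j}^{b_j}x_jB_Y(x)\,dx_j=\tfrac12E\{(X^{(j)})^2-(X^{(j)}+Y_j)^2\}=-\tfrac12EY_j^2 .$$

Thus $\|B_Y\|_1\ge c\tau$. By Hölder's inequality,

$$\|B_Y\|_p\ge c\tau.\tag{A5}$$

*Step 3: localization.* By the Lipschitz property, each $z\in\partial D$ is the centre of an open cube $U\subset Q$, with sides parallel to the axes, such that

$$v\cdot\nu\ge\epsilon\quad\text{a.e. on }U\cap\partial D$$

for some unit vector $v$ and some $\epsilon>0$. Let $8\delta$ be the side of $U$, and let $U_0$ be the concentric open cube of side $4\delta$. Choose finitely many $U_0$ that cover $\partial D$, and take $h_0$ smaller than each of their values of $\delta$.

Fix one of these cubes and consider $j=1$. Write $t=(t_1,t')$ and $U=I\times U'$. Choose $\chi\in C_c^\infty(U')$ with $\chi\ge0$ and $\chi(t')=1$ for $t\in U_0$. Put $\omega=(-1)^{d-1}\partial_2\cdots\partial_d\chi$, so that $\int\omega(x')1\{t'\le x'\}\,dx'=\chi(t')$. For $d=1$, take $\chi=1$ and omit the integration in $x'$. Then

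$$\begin{aligned}\int\omega(x')F(u-y_1,x'-y')\,dx'&=\int_{t_1\le u-y_1}f(t)\chi(t'+y')\,dt\\&=\int_{t_1\le u-y_1}f(t)\chi(t')\,dt+y'\cdot\int_{t_1\le u}f(t)\nabla\chi(t')\,dt+O(|y|^2).\end{aligned}$$

Put $y=Y$ and use $EY=0$. This gives

$$\int\omega(x')B_Y(u,x')\,dx'=T(u)+O(\tau),\qquad T(u)=\int_Dg(t)\chi(t')G_1'(u-t_1)\,dt .$$

By Hölder's inequality and (A5),

$$\|T\|_{L^p(I)}\le C\|B_Y\|_p.\tag{A6}$$

*Step 4: positivity.* Apply the divergence theorem to the field $g(t)\chi(t')G_1(u-t_1)v$. We obtain

$$\int\chi(t')G_1(u-t_1)\,v\cdot\nu(t)\,\sigma(dt)=\int_DG_1(u-t_1)\,v\cdot\nabla(g\chi)\,dt-v_1T(u).$$

The integral on the right is $O(\tau)$. If $|u-z_1|\le3\delta$, the integrand on the left vanishes outside $U$. For these $u$,

$$\epsilon\int_{U_0}G_1(u-t_1)\,\sigma(dt)\le|T(u)|+C\tau .$$

For all other $u$ the last integral is zero. By (A5) and (A6), its $L^p$ norm in $u$ is at most $C\|B_Y\|_p$.

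Summing over the finite cover gives $\|G_1*\sigma_1\|_p\le C\|B_Y\|_p$. The same argument applies to every coordinate. Together with (A5), this proves (A3). $\square$

**Proof of Theorem 1.** The estimator (1) corresponds to $Y=hZ$, where the coordinates of $Z$ are independent with density $k$. Then $\tau=d\mu_2h^2$ and $G_j(u)=hG(u/h)$. Since $G_j$ is 1-Lipschitz,

$$(hG(0)-|u|)_+\le G_j(u)\le h1_{[-h,h]}(u).$$

By the left inequality, $h1_{[-h,h]}$ is at most a constant times a sum of a bounded number of translates of $G_j$. Hence

$$\|G_j*\sigma_j\|_p\asymp h^2\|s_{j,h}\|_p,\tag{A7}$$

and (6) follows from (A3).

If $\sigma_j$ has a density in $L^p$, then $\|s_{j,h}\|_p$ is bounded by the norm of that density. Conversely, suppose that $p>1$ and that $\|s_{j,h}\|_p$ is bounded along some sequence $h\to0$. A subsequence then has a weak limit in $L^p$ (a weak-star limit if $p=\infty$). Since the measures $s_{j,h}(u)\,du$ converge weakly to $\sigma_j$, this limit is a density of $\sigma_j$. This proves ii).

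By (A4), $\|J_j\|_1=O(h^2)$. For $i\ne j$, the bounds (A4) depend on different variables, so

$$\int_Q|J_iJ_j|\le C\|G_i*\sigma_i\|_1\|G_j*\sigma_j\|_1=O(h^4).$$

Squaring (A2) therefore gives $\|B_h\|_2^2=\sum_j\|J_j\|_2^2+O(h^4)$. Write $J_j^2$ as a double integral with respect to $\sigma$. Integration in $x_{-j}$ produces $\ell_j(s,t)$, and integration in $x_j$ produces $h^4H_h(s_j-t_j)$. This is (7). $\square$

**Proof of Theorem 2.** Consider an estimator $\hat F=n^{-1}\sum_iW(x,X_i)$ with $0\le W\le1$ and bias $B$. Its variance satisfies

$$n\,Var(\hat F)=(F+B)(1-F-B)-E\{W(1-W)\}.$$

The function $u(1-u)$ is 1-Lipschitz on $[0,1]$, so

$$\Big|\Gamma(\hat F)-\frac1nE\int_QW(1-W)\,dx+\|B\|_2^2\Big|\le\frac{\|B\|_1}n.\tag{A8}$$

For (1) and $t\in D$,

$$\int_QW(x,t)\{1-W(x,t)\}\,dx=\prod_j(b_j-t_j)-\prod_j(b_j-t_j-\psi h).\tag{A9}$$

The expectation of (A9) is $\Psi h+O(h^2)$. Also $\|B_h\|_1=O(h^2)$ by (6). This proves i).

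For ii), suppose first that all $\sigma_j$ have square integrable densities. Apply the Lemma on a larger box, with $Y=\pm he_j$ with equal probabilities. It shows that the second difference quotients of $F$ in direction $e_j$ are bounded in $L^2$. So $\partial_j^2F$ is square integrable on a neighbourhood of $Q$. The mixed second derivatives of $F$ are bounded, because $f$ is bounded with bounded support.

Taylor's formula with integral remainder and the continuity of translation in $L^2$ now give $h^{-2}B_h\to\frac12\mu_2\Delta F$ in $L^2(Q)$. The limit is non-zero by (6).

In all cases, therefore, $A=\lim_{h\to0}h^{-4}\|B_h\|_2^2$ exists. It equals $\frac14\mu_2^2\|\Delta F\|_2^2$ in the case just treated, and is infinite otherwise by Theorem 1 ii).

Put $h=\lambda n^{-1/3}$. By i) and (6), $n^{4/3}\Gamma(\hat F_n)\le C\lambda-c\lambda^4$, so only bounded $\lambda$ matter. For these, $h\to0$ uniformly. It follows that

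$$n^{4/3}\Gamma_n\to\sup_{\lambda>0}(\Psi\lambda-A\lambda^4)=\frac34\Big(\frac{\Psi^4}{4A}\Big)^{1/3}$$

when $A<\infty$, and that the limit is zero when $A=\infty$. This proves ii).

For iii), let $w_j(h)=h^3(1+\|s_{j,h}\|_2^2)$. Then

$$\frac{w_j(h)}{h^2}=h+\frac12\iint\Big(1-\frac{|u-u'|}{2h}\Big)_+\sigma_j(du)\sigma_j(du')$$

is continuous and increasing. So $h_{n,j}$ exists, is unique, and is at most $n^{-1/3}$.

Put $w=\max_jw_j$ and $h_n=\min_jh_{n,j}$, so that $w(h_n)=1/n$. By i) and (6),

$$h\{c/n-Cw(h)\}\le\Gamma(\hat F_n)\le h\{C/n-cw(h)\},\tag{A10}$$

where the right inequality holds for $h\le h_0$ and the left for small $h$. For $\lambda\ge1$ we have $w(\lambda h_n)\ge\lambda^2/n$, so the gain is negative unless $h\le Ch_n$. For $\lambda\le1$ we have $w(\lambda h_n)\le\lambda^2/n$, so a small fixed $\lambda$ gives a gain of at least $ch_n/n$. Thus $\Gamma_n\asymp h_n/n$.

The same lower bound argument with $Y=hZ_je_j$ involves only $w_j$, and gives $\Gamma_n^*\ge ch_{n,j}/n$ for every $j$.

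Finally, take any non-zero $Y$. Put $h=\max_iE|Y_i|$ and let $j$ attain the maximum. With $W(x,t)=K_Y(x-t)$,

$$\int_Q|W(x,t)-1\{t\le x\}|\,dx\le Ch .$$

Hence both $\int_QW(1-W)\,dx$ and $\|B_Y\|_1$ are at most $Ch$. Moreover, $\tau\ge h^2$, and (A1) gives $G_j(u)\ge(h/2-|u|)_+$. By (A3) and the argument for the lower bound in (A7), $\|B_Y\|_2^2\ge chw_j(h)$.

Now (A8) yields $\Gamma(\hat F_Y)\le h\{C/n-cw_j(h)\}\le Ch_{n,j}/n$, with constants independent of $Y$. This proves (9). If $\sigma_j$ has no square integrable density, then $\|s_{j,h}\|_2\to\infty$, so $nh_{n,j}^3\to0$. This gives the last assertion. $\square$

**Proof of Theorem 3.** The function $p_h$ is non-negative and symmetric. It vanishes unless $\max_j|t_j-y_j|\le h$. The function $r$ is continuous, so it vanishes on $U\cap D$ whenever $m(U)=0$. Hence

$$\int_Dp_h(t,y)\,dy=\{1-r(t)\}+r(t)=1,$$

which proves the first claim in i).

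Let $A_x=\{y:y\le x\}$. By symmetry, $F(x)=\int_{D\cap A_x}\int_Dp_h(t,y)g(y)\,dt\,dy$. In the difference $E\hat F_B(x)-F(x)$, the pairs with both points in $A_x$ cancel. We are left with

$$E\hat F_B(x)-F(x)=\int_{D\cap A_x}\xi_h(y)\,dy,\qquad \xi_h(y)=\int_{D\setminus A_x}p_h(t,y)\{g(t)-g(y)\}\,dt .$$

This is zero for constant $g$. In general $|\xi_h|\le Ch$, and $\xi_h$ vanishes outside the slabs $x_j-h\le y_j\le x_j$. Their intersections with $D$ have volume $O(h)$, so the bias is uniformly $O(h^2)$. Overlaps of two slabs contribute $O(h^3)$.

For almost every $x$, each hyperplane $t_j=x_j$ meets $\partial D$ in a set of surface measure zero. Fix such an $x$. In slab $j$ put $y_j=x_j-hu$ with $0<u<1$, fix $y_i<x_i$ for $i\ne j$, and let $\bar y$ be $y$ with its $j$th coordinate replaced by $x_j$.

If $\bar y\notin\bar D$, then $y\notin D$ for small $h$. If $\bar y\in D$, then $r(y)=0$ for small $h$, and

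$$h^{-1}\xi_h(y)\to\partial_jg(\bar y)\int_u^1zk(z)\,dz .$$

Since $\int_0^1\int_u^1zk(z)\,dz\,du=\mu_2/2$, dominated convergence proves ii). It also shows that the integrated squared bias is $\frac14\mu_2^2h^4\|\beta\|_2^2+o(h^4)$.

If $t+[-h,h]^d\subset D$, the weight $W(\cdot,t)$ of (11) is the same as that of (1), so (A9) holds. The remaining $t$ have probability $O(h)$, because $D$ is Lipschitz. For those $t$ we have $\int_QW(1-W)\,dx=O(h)$, since $W\in\{0,1\}$ unless some $|x_j-t_j|\le h$. Part iii) now follows from (A8). $\square$

**Proof of Theorem 4.** We begin with two observations.

First, near a point of a $C^1$ boundary where $\nu$ is not parallel to $e_j$, we can use $t_j$ as one of the local coordinates. Such a neighbourhood contributes a bounded density to $\sigma_j$. By compactness, only neighbourhoods of contact points need to be examined in i)–iii). On these, $\sigma$ is comparable to Lebesgue measure in the argument of $\phi$.

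Second, suppose that for some $u_0$,

$$\sigma_j([u_0-r,u_0+r])\ge c\sqrt r\qquad(0<r\le r_0).\tag{A11}$$

Put $\zeta(u)=s_{j,h}(u_0+u)+s_{j,h}(u_0-u)$ for $u>0$. Then $\int_0^r\zeta\ge c\sqrt{r-h}\ge c\sqrt{r/2}$ for $2h\le r\le r_0$. Hardy's inequality, $\int_0^\infty(r^{-1}\int_0^r\zeta)^2dr\le4\int_0^\infty\zeta^2$, gives

$$\|s_{j,h}\|_2^2\ge c\log(1/h)\quad\text{for small }h.\tag{A12}$$

*Part i).* For each $j$, a point that minimizes $t_j$ on $\partial D$ is a contact point with $|\phi(y)|\le Cy^2$. So (A11) and (A12) hold for both coordinates. Since $h_{n,j}\le n^{-1/3}$, it follows that $h_{n,j}\le C(n\log n)^{-1/3}$. The first two claims now follow from (6) and (9).

Suppose that $D$ is convex with positive curvature, and consider the $j$th term of (7). Around each of the two contact points $z$ with normal $\pm e_j$, take the arc $\{t\in\partial D:|t_j-z_j|<\delta\}$. Pairs $(s,t)$ with a point outside these arcs contribute $O(1)$ to the double integral, by the first observation. Pairs on different arcs contribute nothing for small $h$.

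On a single arc, $\ell_j(s,t)\nu_j(s)\nu_j(t)$ is uniformly close to $\ell(z)$ when $\delta$ is small. Also $|\phi(y)|\sim\kappa(z)y^2/2$ and $|\phi'(y)|\sim\kappa(z)|y|$ as $y\to0$. Adding the two branches, we see that the density of $u=|t_j-z_j|$ under $\sigma$ is asymptotic to

$$g(z)\sqrt{\frac2{\kappa(z)u}}\qquad(u\downarrow0).$$

After rescaling both variables by $h$, and using $\int G*G=\mu_2^2/4$,

$$\int_0^\delta\!\!\int_0^\delta\frac{H_h(u-u')}{\sqrt{uu'}}\,du\,du'=\int_0^{\delta/h}\!\!\int_0^{\delta/h}\frac{(G*G)(u-u')}{\sqrt{uu'}}\,du\,du'=\frac{\mu_2^2}4\log\frac1h+O(1).$$

Letting $h\to0$ and then $\delta\to0$ proves the first formula in (13).

Now put $h=\lambda(n\log n)^{-1/3}$ and consider $n^{4/3}(\log n)^{1/3}\Gamma(\hat F_n)$. By (A10), this is at most $C\lambda$, and is negative unless $\lambda\le C$. On compact subsets of $(0,\infty)$ it converges uniformly to $\Psi\lambda-\mu_2^2L\lambda^4/6$. Maximizing over $\lambda$ gives the second formula in (13).

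*Part ii).* Each polynomial $P$ in (12) has no critical point other than the origin, and satisfies $P(\lambda^{\theta_1}y_1,\lambda^{\theta_2}y_2)=\lambda P(y)$ for $\lambda>0$. The weights $(\theta_1,\theta_2)$ are, in order,

$$\Big(\frac12,\frac1{m+1}\Big),\quad\Big(\frac{m-2}{2m-2},\frac1{m-1}\Big),\quad\Big(\frac13,\frac14\Big),\quad\Big(\frac13,\frac29\Big),\quad\Big(\frac13,\frac15\Big).$$

In each case $\theta=\theta_1+\theta_2>1/2$.

Let $My=(2^{-\theta_1}y_1,2^{-\theta_2}y_2)$ and $\Omega=[-1,1]^2\setminus M[-1,1]^2$. The gradient of $P$ does not vanish on $\bar\Omega$. Hence $P$ maps Lebesgue measure on $\Omega$ to a measure with a bounded, compactly supported density $\rho$. The sets $M^l\Omega$, $l\ge0$, partition $[-1,1]^2\setminus\{0\}$. The $l$th set contributes the density $2^{l(1-\theta)}\rho(2^lu)$, whose $L^2$ norm is $2^{l(1/2-\theta)}\|\rho\|_2$. These norms are summable. So if all contacts are simple, every $\sigma_j$ has a square integrable density.

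For the converse we use the following part of Arnold's classification (Arnold 1972; Arnold, Gusein-Zade, and Varchenko 1985, Part II). Let $\phi$ be real analytic in two variables, with $\phi(0)=0$, and suppose that $0$ is an isolated critical point of its complexification.

- If the quadratic part is non-zero, $\phi$ has type $\mathsf A_m$.
- If the quadratic part is zero and the cubic part is neither zero nor the cube of a linear form, $\phi$ has type $\mathsf D_m$.
- If the quadratic part is zero, the cubic part is $y_1^3$, and one of $y_2^4$, $y_1y_2^3$, $y_2^5$ occurs in the Taylor series, $\phi$ has type $\mathsf E_6$, $\mathsf E_7$ or $\mathsf E_8$.

If such a $\phi$ is not simple, then after a linear change of variables,

$$|\phi(y)|\le C|y|^4\qquad\text{or}\qquad|\phi(y)|\le C(|y_1|^{1/2}+|y_2|)^6.$$

For small $r$, the set $\{|\phi|\le r\}$ then contains a rectangle with sides of orders $r^{1/4},r^{1/4}$ or $r^{1/3},r^{1/6}$. Both have area of order $\sqrt r$.

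It remains to treat a non-isolated complex critical point at which $\phi$ has order at most three, since higher orders are covered by the first bound. In this case $\phi$ has a repeated irreducible factor $\eta$. The bound on the order forces $\eta$ to have order one and to be the only repeated factor. Its zero set is thus a smooth curve invariant under conjugation, so $\eta$ can be chosen real. Since $|\phi|\le C\eta^2$, the set $\{|\phi|\le r\}$ contains a strip of width of order $\sqrt r$ around a fixed arc.

Every non-simple contact therefore gives (A11). Part ii) follows from (A12) and Theorem 1.

*Part iii).* Let $P$ be the quadratic part of $\phi$. The Gaussian curvature at the contact point is positive exactly when $P$ is definite.

If $P$ is definite, then in polar coordinates $(\varrho,\vartheta)$ we have $|\partial_\varrho\phi|\ge c\varrho$ near the origin. On each ray, $\int1\{\phi\in E\}\varrho\,d\varrho\le|E|/c$ for every Borel set $E$. So the contribution to $\sigma_j$ has a bounded density.

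If $P$ is not definite, the set $\{|P|<1\}$ has infinite area. Since $\phi(\sqrt r\,y)/r\to P(y)$, Fatou's lemma gives $r^{-1}|\{|\phi|\le r\}|\to\infty$ as $r\to0$. So $\sigma_j$ has no bounded density. Theorem 1 ii) completes the proof.

*Part iv).* A Lipschitz boundary gives mass at most $Cr^{d-1}$ to each ball of radius $r$. The energy $\iint|s-t|^{-\gamma}\sigma(ds)\sigma(dt)$ is therefore finite for $0<\gamma<d-1$. By the Fourier representation of the energy (Mattila 2015, Chapter 3), it equals a positive constant times

$$\int_{S^{d-1}}\int_0^\infty|\hat\sigma(rv)|^2r^{\gamma-1}\,dr\,dv .$$

The inner integral is thus finite for almost every direction $v$. The function $r\mapsto\hat\sigma(rv)$ is the Fourier transform of the projection of $\sigma$ in direction $v$.

For $d\ge3$ take $\gamma=1$. By Plancherel's theorem, almost every projection has a square integrable density. For $d\ge4$ take $\gamma=5/2$. By the Cauchy–Schwarz inequality, almost every projection has an integrable Fourier transform, and hence a bounded density.

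The marginals of the boundary measure of $RX$ are the projections of $\sigma$ in the directions $R^\top e_j$. Under Haar measure each of these directions is uniform on the sphere. The result follows from Theorem 1 ii). $\square$
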